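\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}

\newcommand{\ps}{\mathcal{P}}
\newcommand{\Rnd}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A complexity dichotomy for Nash's theorem with quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges proved that Nash's theorem survives when maximisation is replaced by any attained quantifier with closed graph and convex values, and left open the computation of the resulting equilibria. We prove a dichotomy for every such quantifier with finitely many moves and finite-dimensional outcomes. Either the quantifier contains an integral, and one fixed mixed strategy solves all of its games, or finding even an approximate equilibrium of an $n$-player game takes $2^{\Omega(n)}$ queries. In the second case the problem is also PPAD-complete for graphical games of bounded degree, by the recently announced PCP theorem for PPAD. The exact threshold of approximability is the distance from the quantifier to the integrals. Without any PCP theorem we also treat explicitly given three-player games with many moves. For each fixed $\alpha < 1/2$ it is PPAD-complete to find, to inverse-polynomial accuracy, a mixed profile in which no player is outperformed by more than an $\alpha$ fraction of her moves.
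\end{abstract}

\section{Introduction}

Someone choosing from a finite set $X$ of moves may be content with less than the best. Suppose that the move $x$ leads to the outcome $p(x)$. She might ask for at least the median of these outcomes, or for anything but the worst, or for an outcome close to that of some habitual move. Each of these attitudes is described by a function
\[ \varphi : (X \to R) \to \ps(R) \]
which sends a \emph{context} $p$ to the set of outcomes acceptable in it. Such a function is called a \emph{quantifier} \citep{escardo11, hedges15}. A mixed strategy $\sigma$ satisfies the quantifier if its expected outcome
\[ \sigma \cdot p = \sum_{x \in X} \sigma(x) p(x) \]
belongs to $\varphi(p)$. In a simultaneous game the context of each player is determined by the others, and an equilibrium is a profile that satisfies everyone.

\citet{hedges13} showed that finite games have such equilibria, provided that the quantifiers have closed graph and convex values and can be satisfied by a pure move in every context. His proof is not constructive, whereas sequential games with quantifiers are solved by an explicit functional, and his paper ends by raising the problem of computing the equilibria. For the maximum quantifier the problem is known to be hard. It is complete for the class PPAD \citep{daskalakis09, chen09}, and needs exponentially many queries when there are many players \citep{babichenko16, rubinstein16}. But the purpose of quantifiers is to describe players who do not maximise. Which of these players reach equilibrium more easily?

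There is one obvious way for this to happen. Say that $\varphi$ \emph{contains an integral} if there is a single mixed strategy $\mu$ with $\mu \cdot p \in \varphi(p)$ for every $p$. A player with such a quantifier can play $\mu$ without looking at the game. Our first result is that for games with many players there is no other way. Fix a quantifier satisfying Hedges' hypotheses, with finite-dimensional outcomes, that contains no integral. Then finding an equilibrium among $n$ players who all use it takes $2^{\Omega(n)}$ queries to the outcome functions. The result has a sharp quantitative form. Put
\[ \rho(\varphi) = \min_\mu \sup_p \dist(\mu \cdot p, \varphi(p)) \]
Players who ignore the game can come within $\rho(\varphi)$ of being satisfied. We show that any fixed improvement on this, even on average over the players, takes exponentially many queries. Using the PCP theorem for PPAD announced in \citep{openai26}, it is also PPAD-hard in graphical games of bounded degree.

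The usual proofs of hardness build a circuit out of players, and they cannot be imitated for an undemanding quantifier. Suppose there are $k \geq 3$ moves, and a player accepts any outcome at least as good as that of her second worst move. Any two contexts have an acceptable move in common. By Kakutani's theorem it follows that \emph{any two games on the same players have an equilibrium in common}. So there is no pair of gadgets of which one forces the value true and the other forces the value false. We use a hard fixed point problem in a different way, to construct a continuous map which rounds almost every coordinate of its argument to $0$ or $1$, except at points that are hard to find. This lets a game act as if it were discontinuous. It inspects the average strategy of a block of players and gives them a context in which that strategy fails.

Our second result concerns three players with many moves, whose outcome tables are given explicitly. Here too, doing as well as the average move is trivial. We prove that beating the average by any fixed fraction of a standard deviation is PPAD-hard at inverse-polynomial accuracy, even if this is demanded only when the outcomes of the moves are close to normally distributed. In particular, for each fixed $\alpha < 1/2$ it is PPAD-complete to ensure, to that accuracy, that no player is outperformed by more than an $\alpha$ fraction of her moves. This proof uses no PCP theorem.

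The closest earlier results that we know treat particular quantifiers. \citet{deligkas23} found the threshold $1/2$ for the largest regret of maximising players with two moves in graphical games, and \citet{rubinstein16} proved an exponential query bound when almost all players must have small regret. \citet{pradelski24} study players who accept any of their best few moves. \citet{ahunbay26} show that it is NP-complete to decide whether there is a \emph{pure} profile in which nobody makes her worst move; the mixed profiles considered here always exist. \citet{daskalakis24} study players who compare themselves with the mean of their best $\alpha$ fraction of moves. They give fast algorithms at constant accuracy, and prove hardness at inverse-polynomial accuracy for suitable $\alpha$. Our second result gives hardness of their problem, with three players, for every $\alpha < 1$. The remaining case $\alpha = 1$ is trivial.

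Section 2 collects the hardness results that we start from, and section 3 defines approximate equilibria and gives the upper bounds. The rounding map is constructed in section 4 (theorem \ref{rounding}) and used in section 5 to prove the dichotomy (theorem \ref{dichotomy}). Section 6, which is independent of sections 4 and 5, deals with three players (theorem \ref{three-players}).

\section{Preliminaries}

We write $[n] = \{1, \ldots, n\}$, and $\Delta(X)$ for the simplex of probability distributions on a finite set $X$. The tuple $s(i \mapsto x)$ is $s$ with its $i$th entry replaced by $x$. We put $\clip(t) = \max(0, \min(1, t))$. Cubes and products of simplices carry the Euclidean norm $|\cdot|$. A map between products is \emph{$\nu$-local} if each output coordinate depends on at most $\nu$ input coordinates, and each input coordinate affects at most $\nu$ output coordinates.

PPAD is the class of search problems introduced in \citep{papadimitriou94}. It contains the problem of finding a point moved by at most a given amount under a polynomial-time computable Lipschitz self-map of a polytope \citep{etessami10}. Our reductions start from the following problem.

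\begin{definition}[Pure circuit]
A \emph{pure circuit} is a finite set of nodes and a set of gates, each node being an output of exactly one gate. Cycles are allowed. An assignment gives each node a value in $\{0, 1, \bot\}$. There are two kinds of gate.
\begin{itemize}
\item A NOR gate has two inputs and one output. It requires the output to be $1$ if both inputs are $0$, and to be $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. It requires some output to lie in $\{0,1\}$, and both outputs to equal the input if the input lies in $\{0,1\}$.
\end{itemize}
\end{definition}

\begin{theorem}[\citealp{deligkas22}]\label{pure-circuit}
Finding an assignment that satisfies every gate of a pure circuit is PPAD-complete.
\end{theorem}

\begin{theorem}[PCP theorem for PPAD]\label{pcp}
There is $\delta_0 > 0$ such that it is PPAD-hard to satisfy all but a $\delta_0$ fraction of the gates of a pure circuit, even if each node is an input of at most one gate.
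\end{theorem}

For generalised circuits this was conjectured by \citet{bpr16}, and it is proved in \citep{openai26}. The equivalence with the form stated here is theorem 2.2 of \citep{deligkas26}.

\begin{theorem}[\citealp{rubinstein16}, sections 3 and 4]\label{brouwer-queries}
There are constants $\lambda_0, \kappa_0 > 0$ with the following property. Suppose that a randomised algorithm, given an oracle for any $\lambda_0$-Lipschitz map $f : [0,1]^d \to [0,1]^d$, finds with probability at least $2/3$ a point $y$ with $|f(y) - y|^2 \leq \kappa_0 d$. Then it evaluates $f$ at $2^{\Omega(d)}$ points in the worst case.
\end{theorem}

\bigskip

\textbf{A note on dependencies.} Theorem \ref{pcp} rests on a recent preprint. It is used only for the hardness statement in theorem \ref{dichotomy}(b). The query bound and the results for three players do not depend on it.

\section{Approximate equilibria}

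Fix a nonempty finite set $X$, a finite-dimensional real normed space $R$, and a nonempty convex set $C \subseteq R$ of permitted outcomes. The main examples are $C = R$ and $C = [0,1] \subseteq \mathbb R$. A \emph{context} is a function $p : X \to C$, and we put $\|p\| = \max_x \|p(x)\|$.

\begin{definition}[Admissible quantifier]
A quantifier $\varphi : (X \to C) \to \ps(R)$ is \emph{admissible} if its graph is closed in $(X \to C) \times R$, each $\varphi(p)$ is convex, and each $\varphi(p)$ contains $p(x)$ for some $x \in X$.
\end{definition}

For $C = R$ these are the hypotheses of the existence theorem for finite games in \citep{hedges13}, specialised to finite-dimensional outcomes.

\begin{definition}[Defect]
The \emph{defect} of $\sigma \in \Delta(X)$ in the context $p$ is
\[ \df(p, \sigma) = \dist(\sigma \cdot p, \varphi(p)) \]
The \emph{distance from $\varphi$ to the integrals} is
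\[ \rho(\varphi) = \inf_{\mu \in \Delta(X)} \ \sup_{p : X \to C} \df(p, \mu) \in [0, \infty] \]
\end{definition}

\begin{lemma}\label{defect}
If $\varphi$ is admissible then $\df$ is lower semicontinuous, and convex in its second argument. The infimum defining $\rho(\varphi)$ is attained, and $\rho(\varphi) = 0$ iff $\varphi$ contains an integral.
\end{lemma}

\begin{proof}
Distance to a convex set is a convex function. Suppose $(p_j, \sigma_j) \longrightarrow (p, \sigma)$ and $\df(p_j, \sigma_j) \leq t$ for all $j$. Choose $y_j \in \varphi(p_j)$ within $t$ of $\sigma_j \cdot p_j$. A subsequence of the $y_j$ converges, and its limit lies in $\varphi(p)$ because the graph is closed. Hence $\df(p, \sigma) \leq t$. It follows that $\sup_p \df(p, \mu)$ is lower semicontinuous in $\mu$, so it has a minimum on $\Delta(X)$. The last claim holds because each $\varphi(p)$ is closed.
\end{proof}

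\begin{definition}[Game]
A \emph{game} with $n$ players is a family of outcome functions $q_i : X^n \to C$ for $i \in [n]$. A \emph{profile} is a point $\pi \in \Delta(X)^n$, which we identify with the product distribution on $X^n$. The context of player $i$ at $\pi$ is
\[ p_i^\pi(x) = \E_{s \sim \pi} \, q_i(s(i \mapsto x)) \]
The profile is an \emph{equilibrium} if $\pi_i \cdot p_i^\pi \in \varphi(p_i^\pi)$ for all $i$. It is an \emph{$(r, \eta)$-equilibrium} if there are contexts $p_i'$ with $\|p_i' - p_i^\pi\| \leq \eta$ and
\[ \frac{1}{n} \sum_{i = 1}^n \df(p_i', \pi_i) \leq r \]
\end{definition}

Equilibria in this sense are Hedges' mixed strategy equilibria, and they are $(r, \eta)$-equilibria for all $r, \eta \geq 0$. The parameter $\eta$ is needed because $\varphi$ may jump. When $r$ and $\eta$ are positive, every profile close enough to an equilibrium is an $(r, \eta)$-equilibrium, so irrational numbers cause no difficulty.

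A \emph{query} reveals the outcomes $(q_i(s))_{i \in [n]}$ at one $s \in X^n$. A game has \emph{degree $\nu$} if the map $s \mapsto (q_i(s))_{i \in [n]}$ is $\nu$-local. Such a game is given as a graphical game, by listing for each player the coordinates that matter to her and a table of outcomes.

\begin{lemma}\label{membership}
Fix an admissible $\varphi$, a finite set $C_0 \subseteq C$, a degree $\nu$ and $r, \eta > 0$. Finding an $(r, \eta)$-equilibrium of a game of degree $\nu$ with outcomes in $C_0$ is in PPAD.
\end{lemma}

\begin{proof}
For $w \in \Delta(X \to C_0)$ let $p_w$ be the mean of $w$. The correspondence
\[ w \mapsto \{ \sigma \in \Delta(X) \mid \sigma \cdot p_w \in \varphi(p_w) \} \]
has closed graph $\Gamma$ and nonempty convex values. By the approximate selection theorem \citep{cellina69}, for any $\kappa > 0$ there is a continuous $\beta : \Delta(X \to C_0) \to \Delta(X)$ whose graph lies within $\kappa$ of $\Gamma$. By interpolation we may take $\beta$ piecewise linear with rational data. It does not depend on the game.

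Let $w_i(\pi)$ be the distribution of the context $x \mapsto q_i(s(i \mapsto x))$ for $s \sim \pi$. The map $\pi \mapsto (\beta(w_i(\pi)))_i$ is Lipschitz and computable in polynomial time, so finding a point that it moves by at most $\kappa$ is in PPAD. At such a point each $(w_i(\pi), \pi_i)$ is within $2\kappa$ of some $(w, \sigma) \in \Gamma$. If $\kappa$ is a small enough constant then the contexts $p_i' = p_w$ have the required properties.
\end{proof}

\section{Rounding maps}

Call a coordinate of a point of $[0,1]^N$ \emph{fractional} if it is neither $0$ nor $1$. A continuous self-map of the cube that preserves all non-fractional coordinates is surjective, so some of its values are fractional in every coordinate. In this section we construct such a map for which it is hard to find a value that is fractional in even a small proportion of the coordinates.

\begin{definition}[Near-fixed point]
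Let $f : [0,1]^d \to [0,1]^d$. A point $y$ is \emph{$\gamma$-near-fixed} if $|f(y)_v - y_v| > \gamma$ for at most $\gamma d$ coordinates $v$.
\end{definition}

The construction rounds a few coordinates at a time, in the manner of partial colouring \citep{spencer85}. As in gap amplification \citep{dinur07}, it is organised by walks on an expander. We need only the following form of their hitting property, which goes back to \citet{ajtai87}.

\begin{lemma}\label{walks}
For all $\gamma, \delta \in (0,1)$ there are integers $b$ and $D$ such that for every $d$ one can construct, in time polynomial in $d$, a set $U$ of size $bd$ and maps $\omega_1, \ldots, \omega_D : U \to [d]$ with the following properties. Every fibre of every $\omega_j$ has size $b$. If $S \subseteq U$ and $|S| > \delta |U|$ then $|\omega_j(S)| > (1 - \gamma/2) d$ for some $j$.
\end{lemma}

\begin{proof}
Take a regular multigraph on $[d]$ of constant degree $\ell$ whose random walk matrix $A$ has norm at most $1/2$ on the vectors of mean zero. Such graphs can be constructed in polynomial time for every $d$ \citep[chapter 21]{arora09}. Choose $D$ with $(1 - \gamma/4)^{D-1} \leq \delta$. Let $U$ be the set of walks with $D - 1$ edges, and let $\omega_j(u)$ be the $j$th vertex of $u$. The fibres have size $b = \ell^{D-1}$.

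Write $A = (J + A')/2$, where $J$ is the projection onto constant vectors and $\|A'\| \leq 1$. Let $Q_j$ be the projection onto the coordinates in $\omega_j(S)$. If all these sets have size at most $(1 - \gamma/2)d$ then $\|Q_{j+1} J Q_j\| \leq 1 - \gamma/2$, so $\|Q_{j+1} A Q_j\| \leq 1 - \gamma/4$. Therefore
\[ \frac{|S|}{|U|} \leq \frac{1}{d} \langle \mathbf 1, Q_D A Q_{D-1} \cdots A Q_1 \mathbf 1 \rangle \leq (1 - \gamma/4)^{D-1} \leq \delta \qedhere \]
\end{proof}

Fix these data and a $\lambda$-Lipschitz map $f : [0,1]^d \to [0,1]^d$. Put $K = \lceil 2/\gamma \rceil$, and for $t \in [0,1]$ put
\[ \theta(t) = \frac{1 + t}{3} \qquad \tau(t) = \max(0, \min(3t - 1, 3 - 3t)) \]
Then $\tau$ is $3$-Lipschitz with values in $[0,1]$, $\tau(0) = \tau(1) = 0$ and $\tau(\theta(t)) = t$.

\begin{definition}[Rounding step]
For $j \in [D]$, the \emph{$j$th step} maps $z \in [0,1]^U$ to $z' \in [0,1]^U$, where
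\[ y_v = \max_{\omega_j(u) = v} \tau(z_u) \qquad z'_u = \clip \left( \frac{1}{2} + K \left( z_u - \theta(f(y)_{\omega_j(u)}) \right) \right) \]
The point $y \in [0,1]^d$ is called the \emph{probe} of the step.
\end{definition}

\begin{lemma}\label{step}
The $j$th step has the following properties.
\begin{enumerate}
\item If $z_u \in \{0,1\}$ then $z'_u = z_u$.
\item It is $K(1 + \lambda \sqrt b)$-Lipschitz, and it is $(1 + b\nu)$-local if $f$ is $\nu$-local.
\item Suppose $|f(y)_v - y_v| > \gamma$ and $z$ has a fractional coordinate in $\omega_j^{-1}(v)$. Then some coordinate in $\omega_j^{-1}(v)$ is fractional in $z$ but not in $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $\theta$ has values in $[1/3, 2/3]$ and $K \geq 2$. The map $z \mapsto y$ is $3$-Lipschitz since the fibres are disjoint, and each coordinate of $f(y)$ is used $b$ times. This gives the second claim.

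Suppose the conclusion of the third claim fails. Then every $u \in \omega_j^{-1}(v)$ with $z_u$ fractional satisfies $|z_u - \theta(f(y)_v)| < 1/(2K)$, and hence
\[ |\tau(z_u) - f(y)_v| \leq \frac{3}{2K} \leq \gamma \]
There is at least one such $u$, and the other members of the fibre have $\tau(z_u) = 0$. So the maximum defining $y_v$ is attained at such a $u$, and $|y_v - f(y)_v| \leq \gamma$, a contradiction.
\end{proof}

\begin{theorem}[Rounding theorem]\label{rounding}
Let $\Rnd : [0,1]^U \to [0,1]^U$ be the map that performs the steps $1, \ldots, D$ in order, $\lceil 2b/\gamma \rceil$ times over. Then:
\begin{enumerate}
\item If $z_u \in \{0,1\}$ then $\Rnd(z)_u = z_u$.
\item The number of steps and the Lipschitz constant of $\Rnd$ are bounded in terms of $\lambda$, $\gamma$ and $\delta$. If $f$ is $\nu$-local then $\Rnd$ is $\nu'$-local, where $\nu'$ depends only on $\nu$, $\gamma$ and $\delta$.
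\item If $\Rnd(z)$ has more than $\delta |U|$ fractional coordinates then one of the probes in the computation of $\Rnd(z)$ is a $\gamma$-near-fixed point of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims follow from lemma \ref{step}. For the third, let $S$ be the set of fractional coordinates of $\Rnd(z)$. These coordinates are fractional throughout the computation. By lemma \ref{walks} there is $j$ with $|\omega_j(S)| > (1 - \gamma/2)d$.

Suppose no probe is $\gamma$-near-fixed. Whenever the $j$th step is performed, its probe has $|f(y)_v - y_v| > \gamma$ for more than $\gamma d$ coordinates $v$, and more than $\gamma d/2$ of these lie in $\omega_j(S)$. By lemma \ref{step}, more than $\gamma d/2$ coordinates cease to be fractional in that step. This happens at least $2b/\gamma$ times, which is impossible since $|U| = bd$.
\end{proof}

\section{Games with many players}

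Now we turn a rounding map into a game. Fix an admissible $\varphi$ and $0 < r < \rho(\varphi)$, and choose rationals with $r < r_1 < r_2 < \rho(\varphi)$. The first lemma replaces the quantifier by finitely many linear tests, one of which every mixed strategy must fail.

\begin{lemma}\label{tests}
There are contexts $p^1, \ldots, p^m$, affine functions $A_1, \ldots, A_m$ on $\Delta(X)$ with rational coefficients, and $\eta > 0$, such that for every $\sigma \in \Delta(X)$:
\begin{enumerate}
\item $A_a(\sigma) > r_2$ for some $a \in [m]$;
\item $\df(p, \sigma) > A_a(\sigma)$ for every $a \in [m]$ and every context $p$ with $\|p - p^a\| \leq 2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\mu \in \Delta(X)$ there is a context $p$ with $\df(p, \mu) > r_2$. A lower semicontinuous convex function is the supremum of its affine minorants. So there is an affine $A$, which we may take to be rational, with $A(\mu) > r_2$ and $A(\sigma) < \df(p, \sigma)$ for all $\sigma \in \Delta(X)$. Finitely many of the open sets $\{A > r_2\}$ cover $\Delta(X)$, which gives the first claim. By lemma \ref{defect} the set of $(p, \sigma)$ with $\df(p, \sigma) > A_a(\sigma)$ is open. It contains the compact set $\{p^a\} \times \Delta(X)$, which gives the second.
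\end{proof}

Choose $\delta, \zeta \in (0,1)$ so that
\begin{equation}\label{constants}
(1 - (m + 1)\delta) \, r_1 > r \qquad \zeta \max_{a, a'} \|p^a - p^{a'}\| \leq \eta
\end{equation}
Let $\gamma \in (0,1)$, let $f : [0,1]^d \to [0,1]^d$ be $\lambda$-Lipschitz, and let $\Rnd$ be its rounding map for $\gamma$ and $\delta$. Define
\[ t_a(\sigma) = \clip \left( \frac{A_a(\sigma) - r_1}{r_2 - r_1} \right) \]
and define $F : \Delta(X)^U \to ([0,1]^m)^U$ by rounding the results of each test separately:
\[ F(\mu)_{u, a} = \Rnd \big( (t_a(\mu_{u'}))_{u' \in U} \big)_u \]
This map has a Lipschitz constant $L$ that does not depend on $d$ or on the choice of $f$. Fix an integer $B$ larger than both $6L$ and $16L^2/(\zeta \delta)$. For $w \in [0,1]^m$ let $\iota(w)$ be the least $a$ with $w_a \geq 1/2$, or $1$ if there is none.

\begin{definition}[Block game]
The game $\mathcal G_f$ has player set $U \times [B]$. The players $\{u\} \times [B]$ form the \emph{block} $u$. For a pure profile $s$, let $\hat\mu(s)_u \in \Delta(X)$ be the empirical distribution of the moves in block $u$. Fix $x_0 \in X$. A player $i$ in block $u$ has outcome function
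\[ q_i(s) = p^{a_i(s)}(s_i) \qquad \hbox{where} \qquad a_i(s) = \iota \big( F(\hat\mu(s(i \mapsto x_0)))_u \big) \]
\end{definition}

Reading a number from the empirical play of a block is a standard device, used for example in \citep{deligkas23}. The game has $bBd$ players, and its outcomes lie in the finite set $C_0 = \{ p^a(x) \mid a \in [m], x \in X \}$. Since $a_i(s)$ does not depend on $s_i$, the context of player $i$ is
\begin{equation}\label{context}
p_i^\pi = \E_{s \sim \pi} \, p^{a_i(s)}
\end{equation}

\begin{lemma}\label{soundness}
Let $\pi$ be a profile of $\mathcal G_f$, and let $\mu_u$ be the mean of the strategies in block $u$. Suppose that none of the probes in the computation of $F(\mu)$ is $\gamma$-near-fixed. Then for any contexts $p_i'$ with $\|p_i' - p_i^\pi\| \leq \eta$, the mean of $\df(p_i', \pi_i)$ over all players is at least $(1 - (m+1)\delta) r_1$. In particular $\pi$ is not an $(r, \eta)$-equilibrium.
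\end{lemma}

\begin{proof}
Call a block $u$ \emph{settled} if $F(\mu)_u \in \{0,1\}^m$. By theorem \ref{rounding}, at most $m \delta |U|$ blocks are not settled. Let $u$ be settled and put $a = \iota(F(\mu)_u)$. By lemma \ref{tests} some $t_{a'}(\mu_u)$ equals $1$, and $\Rnd$ preserves this coordinate. Hence $F(\mu)_{u, a} = 1$. As $\Rnd$ also preserves zeros, $t_a(\mu_u) \neq 0$, that is,
\begin{equation}\label{failed-test}
A_a(\mu_u) > r_1
\end{equation}

Next we bound the effect of sampling. For $s \sim \pi$ the vector $\hat\mu(s)_u$ is the mean of $B$ independent unit vectors and has expectation $\mu_u$. Therefore $\E |\hat\mu(s) - \mu|^2 \leq |U|/B$, and by Markov's inequality
\[ \sum_{u \in U} \Pr \left[ |F(\hat\mu(s))_u - F(\mu)_u| \geq \frac14 \right] \leq \frac{16 L^2 |U|}{B} \leq \zeta \delta |U| \]
Call $u$ \emph{steady} if its term in this sum is at most $\zeta$. At most $\delta |U|$ blocks are not steady.

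Let $u$ be settled and steady, with $a$ as above, and let $i$ be a player in block $u$. Replacing $s$ by $s(i \mapsto x_0)$ moves $F(\hat\mu(s))$ by at most $\sqrt 2 L/B < 1/4$. So with probability at least $1 - \zeta$, every coordinate of $F(\hat\mu(s(i \mapsto x_0)))_u$ differs by less than $1/2$ from that of $F(\mu)_u$, in which case $a_i(s) = a$. By (\ref{constants}) and (\ref{context}) we have $\|p_i^\pi - p^a\| \leq \eta$, and so $\|p_i' - p^a\| \leq 2\eta$. Lemma \ref{tests} and (\ref{failed-test}) now give
\[ \frac{1}{B} \sum_{i \in \{u\} \times [B]} \df(p_i', \pi_i) \geq \frac{1}{B} \sum_{i \in \{u\} \times [B]} A_a(\pi_i) = A_a(\mu_u) > r_1 \]
This holds for at least a $1 - (m+1)\delta$ fraction of the blocks, and the remaining defects are nonnegative.
\end{proof}

For games of bounded degree we need hard maps that are also local.

\begin{lemma}\label{local-maps}
There are constants $\lambda$, $\nu$ and $\gamma > 0$ such that it is PPAD-hard to find a $\gamma$-near-fixed point of a given $\lambda$-Lipschitz, $\nu$-local, rational piecewise linear map $f : [0,1]^d \to [0,1]^d$.
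\end{lemma}

\begin{proof}
Take a pure circuit with node set $[d]$ as in theorem \ref{pcp}. For a NOR gate with inputs $u, v$ and output $w$ put
\[ f(y)_w = \clip(3/2 - 2\max(y_u, y_v)) \]
For a PURIFY gate with input $u$ and outputs $v, w$ put
\[ f(y)_v = \clip(4y_u - 1) \qquad f(y)_w = \clip(4y_u - 2) \]
Each node is an input of at most one gate, so $f$ is $2$-local and $6$-Lipschitz. Read $y_v$ as $0$ if $y_v \leq 1/4$, as $1$ if $y_v \geq 3/4$, and as $\bot$ otherwise. A gate is satisfied whenever $|f(y)_v - y_v| \leq 1/4$ at each of its outputs. There are at least $d/2$ gates, so $\gamma = \min(1/4, \delta_0/2)$ suffices.
\end{proof}

\begin{theorem}[Dichotomy theorem]\label{dichotomy}
Let $\varphi$ be an admissible quantifier, with finitely many moves and finite-dimensional outcomes.

If $r \geq \rho(\varphi)$ then there is $\mu \in \Delta(X)$ such that $(\mu, \ldots, \mu)$ is an $(r, 0)$-equilibrium of every game. If $\varphi$ contains an integral then $\mu$ can be chosen to give an exact equilibrium of every game.

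If $\varphi$ contains no integral then $\rho(\varphi) > 0$, and for every $0 < r < \rho(\varphi)$ there are a finite set $C_0 \subseteq C$, a number $\eta > 0$ and a degree $\nu$ such that:
\begin{itemize}
\item[(a)] Every randomised algorithm that finds, with probability at least $2/3$, an $(r, \eta)$-equilibrium of any $n$-player game with outcomes in $C_0$ makes $2^{\Omega(n)}$ queries in the worst case.
\item[(b)] By theorem \ref{pcp}, finding an $(r, \eta)$-equilibrium of a game of degree $\nu$ with outcomes in $C_0$ is PPAD-complete.
\end{itemize}
\end{theorem}

\begin{proof}
Everything before (a) follows from lemma \ref{defect}. Take $C_0$ and $\eta$ as constructed above. They depend only on $\varphi$ and $r$.

For (a), let $f$ be as in theorem \ref{brouwer-queries}, and take $\gamma \in (0,1)$ with $2\gamma \leq \kappa_0$. A $\gamma$-near-fixed point satisfies $|f(y) - y|^2 \leq (\gamma^2 + \gamma)d \leq \kappa_0 d$. The game $\mathcal G_f$ has $n = bBd$ players, and a query to it can be answered with $O(n)$ evaluations of $f$. Given an $(r, \eta)$-equilibrium, lemma \ref{soundness} finds a $\gamma$-near-fixed point with $O(1)$ further evaluations. So $2^{\Omega(d)}/O(n) = 2^{\Omega(n)}$ queries are needed. If $n$ is not a multiple of $bB$, add fewer than $bB$ players with constant outcomes. This multiplies the bound in lemma \ref{soundness} by $1 - O(1/n)$, which by (\ref{constants}) leaves it above $r$ for large $n$.

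For (b), let $f$ and $\gamma$ be as in lemma \ref{local-maps}. By theorem \ref{rounding} the degree of $\mathcal G_f$ is bounded by a constant. The map $F$ is computed in a bounded number of rational piecewise linear steps. So the tables of $\mathcal G_f$, and the probes belonging to any rational profile, can be computed in polynomial time. Hardness follows from lemma \ref{soundness}, and membership in PPAD is lemma \ref{membership}.
\end{proof}

Since $|X|^n$ queries reveal the whole game, the number of queries needed to find an exact equilibrium is either $0$ or $2^{\Theta(n)}$.

For a first example, suppose that $\varphi$ is single-valued and $C$ has two distinct points $c_0, c_1$. If $\varphi$ contains the integral against $\mu$ then $\mu \cdot p$ is one of the values of $p$, for every $p$. Taking $p$ to be $c_1$ at one move and $c_0$ elsewhere shows that $\mu$ is a point mass. So every single-valued admissible quantifier is hard, except for the projections $p \mapsto \{p(x_0)\}$. On the other hand the quantifier in \citep{hedges13} that accepts a ball around $p(x_0)$ contains an integral.

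Next let $C = [0,1]$ and $|X| = k$, and let $\varphi(p) = [p_{(j)}, \infty)$, where $p_{(j)}$ is the $j$th largest value of $p$. The uniform strategy obtains at least $jp_{(j)}/k$. Any $\mu$ obtains at most $j/k$ when $p$ is the indicator of its $j$ least likely moves. Therefore
\[ \rho(\varphi) = 1 - j/k \]
Every case is hard except $j = k$, in which the player accepts whatever happens. The case $j = k - 1$ is the quantifier discussed in the introduction.

Graphical games cannot be replaced by polymatrix games in (b), unless PPAD has polynomial-time algorithms. With three moves and $C = [0,1]$, the quantifier $[\max p - 3/5, \infty)$ contains no integral. However, polymatrix games have a polynomial-time algorithm for any fixed regret above $1/2$ \citep{deligkas17}.

\section{Games with three players}

In this section there are three players, $X = [k]$ with $k$ part of the input, $C = [0,1] \subseteq \mathbb R$, and the outcome functions are given as tables. Accordingly we consider a family $\varphi = (\varphi_k)$ with one quantifier for each number of moves. For $p : [k] \to \mathbb R$ write $\bar p$ and $\sd(p)$ for the mean and standard deviation of $p(x)$ when $x$ is uniform. Let $\Phi$ be the standard normal distribution function.

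\begin{definition}[Beating the average]
A nonconstant $p : [k] \to \mathbb R$ is \emph{$c$-normal} if for all $t \in \mathbb R$
\[ \left| \Pr_x \big[ p(x) \leq \bar p + t \sd(p) \big] - \Phi(t) \right| \leq c \]
The family $\varphi$ \emph{beats the average} if there is $c > 0$ such that
\[ \varphi_k(p) \subseteq [\bar p + c \sd(p), \infty) \]
for every $k$ and every context $p$ that is constant or $c$-normal.
\end{definition}

Nothing is required in other contexts. We will use the following moves, which make every context constant or $c$-normal.

\begin{lemma}\label{design}
Fix $c > 0$. Given $N$, one can compute in time polynomial in $N$ a list $a_1, \ldots, a_k \in \mathbb Q^N$ with bounded coordinates such that, for every nonzero $g \in \mathbb R^N$, the function $x \mapsto \langle a_x, g \rangle$ is $c$-normal with mean $0$ and standard deviation $|g|$.
\end{lemma}

\begin{proof}
Fix an integer $w \geq 2/c$. Given signs $\xi_{v, l} \in \{-1, 1\}$ for $v \in [N]$ and $l \in [w^2]$, define $a \in \mathbb Q^N$ to have coordinates $w^{-1} \sum_l \xi_{v, l}$. If $|g| = 1$ then $\langle a, g \rangle$ is a linear form in the signs, whose coefficients have squares summing to $1$ and absolute values at most $1/w$. For independent uniform signs its distribution function is within $1/w \leq c/2$ of $\Phi$, by the Berry-Esseen theorem.

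By \citep{diakonikolas10} there is $t \geq 2$, depending only on $c$, such that replacing independent signs by $t$-wise independent uniform signs changes the probability of any halfspace by at most $c/2$. It does not change first or second moments. There is a $t$-wise independent distribution that is uniform on a list computable in polynomial time \citep{alon86}. Let the $a_x$ be the corresponding values of $a$.
\end{proof}

The three players will be made to solve a system of quadratic equations. We first express a pure circuit using the function $1/(1 + t^2)$.

\begin{lemma}\label{network}
Given a pure circuit, one can compute in polynomial time linear forms $\ell_1, \ldots, \ell_d$ on $\mathbb R^d$, with bounded integer coefficients, such that a satisfying assignment can be read from any $t \in \mathbb R^d$ with
\[ \left| t_v - \frac{1}{1 + \ell_v(t)^2} \right| \leq 10^{-9} \quad \hbox{for all } v \in [d] \]
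\end{lemma}

\begin{proof}
There is one coordinate for each node, and two more for each PURIFY gate. Read $t_v$ as $0$ if $t_v \leq 10^{-8}$, as $1$ if $t_v \geq 1/3$, and as $\bot$ otherwise. The hypothesis gives $t_v \geq -10^{-9}$. It also shows that $t_v$ is read as $1$ if $|\ell_v(t)| \leq 1$, and as $0$ if $\ell_v(t) \geq 3 \cdot 10^4$. So a NOR gate with inputs $u, v$ and output $w$ is satisfied if we put $\ell_w(t) = 10^5 (t_u + t_v)$.

For an output $v$ of a PURIFY gate with input $u$, use an extra coordinate $v'$ and a parameter $\theta \geq 10^{-8}$, and put
\[ \ell_{v'}(t) = t_u/\theta \qquad \ell_v(t) = 10^5 t_{v'} \]
If $t_u \leq \theta$ then $t_{v'} \geq 1/3$, so $t_v$ is read as $0$. If $t_u \geq 10^3 \theta$ then $|t_{v'}| \leq 2 \cdot 10^{-6}$, so $t_v$ is read as $1$. Take $\theta = 10^{-8}$ for the first output and $\theta = 10^{-5}$ for the second. Both outputs then copy an input that is read as $0$ or $1$. Moreover the first is read as $1$ if $t_u \geq 10^{-5}$, and the second is read as $0$ otherwise.
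\end{proof}

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, with inner product $\langle z, z' \rangle = \re \sum_v \overline{z_v} z'_v$. Define
\[ H(z, z')_v = (1 - \ii \, \ell_v(\re z)) \, z'_v - 1 \qquad h(z) = H(z, z) \]
The map $H$ is affine over $\mathbb R$ in each argument. The quadratic part of $h(z)$ is orthogonal to $z$, a property borrowed from the forced dissipative systems of fluid dynamics \citep{lorenz63}.

\begin{lemma}\label{energy}
For every $z \in \mathbb C^d$ we have $\langle z, h(z) \rangle \geq -d/4$. If $|h(z)| \leq 10^{-9}$ then $t = \re z$ satisfies the hypothesis of lemma \ref{network}.
\end{lemma}

\begin{proof}
We have $\langle z, h(z) \rangle = \sum_v (|z_v|^2 - \re z_v) \geq -d/4$. Also
\[ \left| z_v - \frac{1}{1 - \ii \, \ell_v(t)} \right| = \frac{|h(z)_v|}{|1 - \ii \, \ell_v(t)|} \leq |h(z)| \]
and the real part of $1/(1 - \ii \, \ell_v(t))$ is $1/(1 + \ell_v(t)^2)$.
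\end{proof}

\begin{theorem}[Hardness theorem for three players]\label{three-players}
Let $\varphi$ be a family of quantifiers that beats the average, and fix $e > 0$. Finding a $(k^{-e}, 0)$-equilibrium of a three-player game with $k$ moves and outcomes in $[0,1]$ is PPAD-hard. If $\max p \in \varphi_k(p)$ for all $k$ and $p$, it is PPAD-complete.
\end{theorem}

\begin{proof}
Under the last condition a profile with regrets at most $k^{-e}$ is a solution, and finding one is in PPAD \citep{daskalakis09}. For hardness we reduce from theorem \ref{pure-circuit}. Let $c$ witness that $\varphi$ beats the average, let $H$ be obtained from the given circuit, and take $a_1, \ldots, a_k \in \mathbb C^d$ from lemma \ref{design}.

Choose an integer $M$ with $cM \geq 10^9 (d + 2)$, and let $\Omega$ be the convex hull of the points $Ma_x$. Choose an integer $Z \geq cM$ that bounds $|z|$ on $\Omega$, bounds $|H|$ on $\Omega^2$, and is a Lipschitz constant for $H$ in each argument on $\Omega^2$. Put $K = 35Z^4$. These numbers can all be taken polynomial in $d$.

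Index the players by $j \in \mathbb Z/3$. For a profile $\pi$ put
\[ z^j = M \sum_x \pi_j(x) a_x \qquad H^j = H(z^{j+1}, z^{j+2}) \qquad g^j = K(z^{j+1} - z^{j+2}) - H^j \]
The number $\langle z^j, g^j \rangle$ is affine in each player's strategy, so it is the expectation of its values at pure profiles. Let $W$ be a polynomially bounded integer bounding its absolute value, and give player $j$ the outcome
\[ \frac12 + \frac{\langle z^j, g^j \rangle}{2W} \]
Repeating the whole list of moves changes neither $W$ nor the conclusion of lemma \ref{design}. After polynomially many repetitions we may therefore assume that $k^{-e} \leq 1/(2W)$.

Let $\pi$ be a $(k^{-e}, 0)$-equilibrium. The context of player $j$ is $x \mapsto 1/2 + M \langle a_x, g^j \rangle/(2W)$. It is constant or $c$-normal, with mean $1/2$ and standard deviation $M|g^j|/(2W)$. So her defect is at least $(cM|g^j| - \langle z^j, g^j \rangle)/(2W)$. The terms involving $K$ cancel in $\sum_j \langle z^j, g^j \rangle$, and summing over the players gives
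\begin{equation}\label{total}
cM \sum_j |g^j| \leq 3 - \sum_j \langle z^j, H^j \rangle
\end{equation}

We use (\ref{total}) twice. Since $cM \geq 1$, it first gives $|g^j| \leq 3 + 3Z^2 \leq 6Z^2$. Hence $K|z^{j+1} - z^{j+2}| \leq 7Z^2$, so the three points $z^j$ are within $\epsilon = 7Z^2/K$ of each other. Writing $z$ for one of them, we obtain
\[ |H^j - h(z)| \leq 2Z\epsilon \qquad |\langle z^j, H^j \rangle - \langle z, h(z) \rangle| \leq 3Z^2 \epsilon \]
The terms involving $K$ also cancel in $\sum_j g^j$, so
\[ \sum_j |g^j| \geq \Big| \sum_j H^j \Big| \geq 3|h(z)| - 6Z\epsilon \]
Substituting these estimates into (\ref{total}), and using $cM \leq Z$ and lemma \ref{energy},
\[ 3cM|h(z)| \leq 3 - 3\langle z, h(z) \rangle + 15Z^2 \epsilon \leq 6 + \frac{3d}{4} \]
By the choice of $M$ we have $|h(z)| \leq 10^{-9}$. By lemmas \ref{network} and \ref{energy}, a satisfying assignment of the circuit can be read from $\re z$.
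\end{proof}

The main example is the \emph{quantile quantifier}
\[ \varphi_k(p) = \{ y \in \mathbb R \mid p(x) > y \hbox{ for at most } \alpha k \hbox{ moves } x \} \]
which is admissible and contains $\max p$. If $p$ is $c$-normal and $y < \bar p + c \sd(p)$ then $p(x) > y$ for at least a $1 - \Phi(c) - c$ fraction of the moves. When $\alpha < 1/2$ this exceeds $\alpha$ for small $c$. Constant contexts are immediate, so the family beats the average. The problem is therefore PPAD-complete for every fixed $0 \leq \alpha < 1/2$.

The weak smooth equilibria of \citep{daskalakis24} are the equilibria of the quantifier
\[ \varphi_k(p) = \Big[ \max \big\{ \sigma \cdot p \mid \sigma \in \Delta([k]),\ \sigma(x) \leq 1/(\alpha k) \hbox{ for all } x \big\}, \infty \Big) \]
Let $0 < \alpha < 1$ and $\kappa = \min(1, 1/\alpha - 1)$. Let $\chi$ be the indicator of $p(x) > \bar p$. The strategy $\sigma(x) = (1 + \kappa(\chi(x) - \bar\chi))/k$ is allowed in this maximum, and if $p$ is $c$-normal then
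\[ \sigma \cdot p - \bar p = \kappa \, \E_x \max(p(x) - \bar p, 0) \geq \kappa (1 - \Phi(1) - c) \sd(p) \]
This is at least $c \sd(p)$ for small $c$. So the problem is PPAD-complete for every fixed $0 < \alpha < 1$, while for $\alpha = 1$ the uniform profile is always an equilibrium.

\section{Conclusions}

Among admissible quantifiers, the difficulty of finding an equilibrium with many players does not come from optimisation. It is present as soon as no single mixed strategy is acceptable in all contexts. In this sense every nontrivial instance of Hedges' theorem with finite-dimensional outcomes has the full computational strength of Brouwer's theorem.

For a fixed number of players our classification is not complete. In an $n$-player game, each player fails the quantile quantifier at less than a $1 - \alpha$ fraction of the pure profiles. So if $1 - 1/n \leq \alpha < 1$ there is a pure equilibrium, which can be found by inspecting the tables. For three players this leaves open the range $1/2 \leq \alpha < 2/3$. For two players we have no hardness result at any fixed $0 < \alpha < 1/2$. The proof of theorem \ref{three-players} needs the third player both to multiply two unknowns and to force the strategies to agree by zero-sum payments. It would be interesting to know whether beating the median is really easier for two players than for three.

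\begin{thebibliography}{99}

\bibitem[Ahunbay et~al.(2026)]{ahunbay26}
M.~\c{S}. Ahunbay, P.~W. Goldberg, E.~Lock, P.~Mertikopoulos, B.~S.~R. Pradelski and B.~Tarbush. Avoiding the worst: the computational complexity of not worst-responding. arXiv:2602.10966, 2026.

\bibitem[Ajtai et~al.(1987)]{ajtai87}
M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. In \emph{Proceedings of STOC}, 1987.

\bibitem[Alon et~al.(1986)]{alon86}
N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7, 1986.

\bibitem[Arora and Barak(2009)]{arora09}
S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem[Babichenko(2016)]{babichenko16}
Y.~Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63, 2016.

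\bibitem[Babichenko et~al.(2016)]{bpr16}
Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. In \emph{Proceedings of ITCS}, 2016. arXiv:1504.02411.

\bibitem[Cellina(1969)]{cellina69}
A.~Cellina. Approximation of set valued functions and fixed point theorems. \emph{Annali di Matematica Pura ed Applicata}, 82, 1969.

\bibitem[Chen et~al.(2009)]{chen09}
X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56, 2009.

\bibitem[Daskalakis et~al.(2009)]{daskalakis09}
C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem[Daskalakis et~al.(2024)]{daskalakis24}
C.~Daskalakis, N.~Golowich, N.~Haghtalab and A.~Shetty. Smooth Nash equilibria: algorithms and complexity. In \emph{Proceedings of ITCS}, 2024.

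\bibitem[Deligkas et~al.(2017)]{deligkas17}
A.~Deligkas, J.~Fearnley, R.~Savani and P.~Spirakis. Computing approximate Nash equilibria in polymatrix games. \emph{Algorithmica}, 77, 2017.

\bibitem[Deligkas et~al.(2022)]{deligkas22}
A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{Proceedings of FOCS}, 2022.

\bibitem[Deligkas et~al.(2023)]{deligkas23}
A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Tight inapproximability for graphical games. In \emph{Proceedings of AAAI}, 2023. arXiv:2209.15151.

\bibitem[Deligkas et~al.(2026)]{deligkas26}
A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

\bibitem[Diakonikolas et~al.(2010)]{diakonikolas10}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM Journal on Computing}, 39, 2010.

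\bibitem[Dinur(2007)]{dinur07}
I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54, 2007.

\bibitem[Escard\'o and Oliva(2011)]{escardo11}
M.~Escard\'o and P.~Oliva. Sequential games and optimal strategies. \emph{Proceedings of the Royal Society A}, 467, 2011.

\bibitem[Etessami and Yannakakis(2010)]{etessami10}
K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39, 2010.

\bibitem[Hedges(2013)]{hedges13}
J.~Hedges. A generalisation of Nash's theorem with higher-order functionals. arXiv:1301.4845, 2013.

\bibitem[Hedges et~al.(2015)]{hedges15}
J.~Hedges, P.~Oliva, E.~Sprits, V.~Winschel and P.~Zahn. Higher-order game theory. arXiv:1506.01002, 2015.

\bibitem[Lorenz(1963)]{lorenz63}
E.~N. Lorenz. Deterministic nonperiodic flow. \emph{Journal of the Atmospheric Sciences}, 20, 1963.

\bibitem[OpenAI(2026)]{openai26}
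OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Papadimitriou(1994)]{papadimitriou94}
C.~H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48, 1994.

\bibitem[Pradelski and Tarbush(2024)]{pradelski24}
B.~S.~R. Pradelski and B.~Tarbush. Satisficing equilibrium. arXiv:2409.00832, 2024.

\bibitem[Rubinstein(2016)]{rubinstein16}
A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{Proceedings of FOCS}, 2016. arXiv:1606.04550.

\bibitem[Spencer(1985)]{spencer85}
J.~Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289, 1985.

\end{thebibliography}

\end{document}
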